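# Fuzzy Differences-in-Differences without a Control Group

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fuzzy differences-in-differences compares groups whose treatment rates evolve differently. When the rate rises equally everywhere, there is no control group and the usual Wald ratio is undefined. We show that average and quantile treatment effects among switchers can still be point identified in the changes-in-changes model, provided switchers occupy the same ranks in each group's outcome distribution. Effects may differ across groups and over time, and neither selection nor the time trend is parametrized. Three groups generically suffice, while two do not. In the smooth case, the identifying equation has a unique solution if and only if the groups' probability-probability plots do not commute. We also construct root-$n$ consistent and asymptotically normal estimators.

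## 1 Introduction

In a fuzzy difference-in-differences (DID) design, each group contains treated and untreated units, and the share of treated units changes between two dates. The outcomes of the treated then change for two reasons: time affects them, and the treated are no longer the same people. de Chaisemartin and D'Haultfœuille (2018, hereafter dCDH) separate the two with a control group whose treatment rate is constant. This identifies the local average treatment effect (LATE) of "switchers", the units that take up the treatment between the two dates. Without such a group, they obtain bounds, or a Wald-DID ratio that relies on homogeneous effects.

Their first-stage assumption excludes a single design, in which the treatment rate changes by the same amount in every group. This design arises when a national reform raises a quota, such as the share of pupils that each district admits to an academic track. No group is stable, and the denominator of the Wald-DID is zero. We ask whether switchers' effects can nevertheless be identified.

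We show that they can. We keep the changes-in-changes (CIC) model of dCDH and replace the stable control group with a *common selection* assumption: the change in composition distorts outcome ranks in the same unknown way in every group. Time acts on outcome levels and selection acts on ranks, so comparing groups with different outcome distributions can tell the two apart.

Our first result characterizes the identified set through an equation involving only the probability-probability (PP) plots between groups. With three groups, this equation has a unique solution for an open and dense set of distributions. With two groups, identification fails whenever switchers make up a non-vanishing share of the treated at all outcome levels. Under smoothness, uniqueness is equivalent to two of the plots not commuting.

We then extend the analysis to ordered treatments, and show that small violations of common selection cause proportionally small errors. Finally, although the unknown is a function, the problem is well posed. We obtain asymptotically normal estimators that converge at the parametric rate.

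To our knowledge, this design has not been studied before, but several papers are related.

- The model comes from Athey and Imbens (2006) and dCDH. Later work replaces the stable group with a crossing point of the treatment distributions (D'Haultfœuille, Hoderlein and Sasaki, 2023) or with units whose treatment barely changes (de Chaisemartin, D'Haultfœuille and Vazquez-Bare, 2024; Chen, 2026). Miyaji (2024) and Picchetti (2026) allow take-up to move in the control group, but need it to move differently in the treatment group.
- Arellano and Bonhomme (2017) and Chernozhukov et al. (2024) model selection through a copula, using an instrument excluded from the outcome. Here both time and group affect the outcome.
- Klein and Vella (2010) combine heteroskedasticity with a constant correlation in a linear model. Our strategy is a nonparametric, ordinal counterpart of that idea.
- Iterating quantile-quantile maps is due to Torgovitsky (2015) and D'Haultfœuille and Février (2015), who also use Hölder's theorem. Ishihara (2020) applies the idea to panels without stayers, with a continuous treatment and a scalar unobservable.
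- Our proofs borrow from one-dimensional dynamics: Kopell's (1970) lemma, the pairing of a dilation with a commutator (see Nakai, 1994), and the use of expansion to obtain stability (Sullivan, 1985).

Section 2 contains the identification results and Section 3 the extensions. Section 4 covers estimation, Section 5 works through an example, and Section 6 concludes. Proofs are in the appendix.

## 2 Identification

### 2.1 Framework

We observe repeated cross sections of an outcome $Y=Y(D)$, a binary treatment $D$, a group $G\in\{1,\dots,K\}$ and a date $T\in\{0,1\}$. Let $p_{d|gt}=P(D=d\mid G=g,T=t)$, and let $F_{dgt}$ be the cdf of $Y$ given $D=d,G=g,T=t$.

We write $\|\cdot\|$ for the supremum norm and $\mathcal H$ for the set of increasing homeomorphisms of $[0,1]$. The subset $\mathcal D$ contains those that are $C^2$ with a positive derivative on $[0,1]$.

**Assumption 1** (Participation). $D=1\{V\ge v_{GT}\}$ with $V\perp T\mid G$, and $0<p_{1|g0}<p_{1|g1}<1$ for every $g$.

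**Assumption 2** (Monotone trends and stationary unobservables). $Y(d)=h_d(U_d,T)$ with $U_d\perp T\mid G,D(0)$, where $D(t)=1\{V\geq v_{Gt}\}$. The maps $h_d(\cdot,0)$ and $h_d(\cdot,1)$ are increasing bijections from the same open interval onto the interior of a closed interval $\mathcal Y$.

**Assumption 3** (Continuous outcomes). Each $F_{dgt}$ is continuous, and strictly increasing on $\mathcal Y$.

This is the CIC model of dCDH, except that the treatment rate rises in every group, possibly by the same amount. The time trend of $Y(d)$ is the map $Q_d$ defined by $Q_d(h_d(u,0))=h_d(u,1)$.

Let $S=\{D(0)<D(1)\}$, and let $F^S_{dg}$ be the cdf of $Y(d)$ given $S$, $G=g$ and $T=1$. Our parameters are switchers' LATE and quantile effects,
$$\Delta_g=E\big(Y(1)-Y(0)\mid S,G=g,T=1\big),\qquad \tau_{gq}=(F^S_{1g})^{-1}(q)-(F^S_{0g})^{-1}(q).$$
Statements about means presuppose that these means exist.

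### 2.2 Common selection

Consider the units of group $g$ at date 1 who have $D(0)=d$. Let $N_{dg}$ be the cdf of their rank $F_{dg1}(Y(d))$ among the units who now have status $d$. We call $N_{dg}$ the *selection map*.

By Assumption 2, $Y(d)$ has cdf $F_{dg0}\circ Q_d^{-1}$ among these units. Therefore $N_{dg}\in\mathcal H$, and
$$F_{dg0}=N_{dg}\circ F_{dg1}\circ Q_d.\tag{1}$$
The events $\{D(0)=d\}$ and $\{D(1)=d\}$ differ exactly by $S$. Hence, as in Imbens and Rubin (1997),
$$F^S_{dg}=\frac{p_{d|g1}F_{dg1}-p_{d|g0}\,N_{dg}\circ F_{dg1}}{p_{d|g1}-p_{d|g0}}.\tag{2}$$

In a stable group $N_{dg}$ would be the identity, and (1) would give $Q_d$. This is the argument of dCDH. We leave the selection map unknown and impose the following condition instead.

**Assumption 4** (Common selection). For each $d$, $N_{dg}=N_d$ does not depend on $g$.

Assumption 4 holds if the groups have the same treatment rate at each date, and $(U_d,V)$ has continuous margins and the same copula in every group at date 1 (see the proof of Theorem 3.2). The copula is otherwise arbitrary, and the margins of $U_0$ and $U_1$ may vary freely with $g$. Thus the assumption does not restrict $(\Delta_1,\dots,\Delta_K)$. Since $Q_0$ and $Q_1$ may differ, effects may also change over time.

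To see why the assumption helps, suppose the cdfs of two groups cross once. By (1), $Q_d$ maps the crossing point at date 0 to the crossing point at date 1, whatever $N_d$ is. Selection changes the height at which the cdfs cross, but only time changes the location.

We do not need the cdfs to cross. Define the PP-plots
$$B_{dgt}=F_{dgt}\circ F_{d1t}^{-1}\in\mathcal H,$$
and let $L_1=\min_g p_{1|g1}/p_{1|g0}$ and $L_0=\min_g p_{0|g0}/p_{0|g1}$.

**Theorem 2.1.** *Under Assumptions 1–4,*
$$N_d\circ B_{dg1}=B_{dg0}\circ N_d\quad\text{for all } g,\tag{3}$$
*$N_1$ is $L_1$-Lipschitz, and $N_0^{-1}$ is $L_0$-Lipschitz. Conversely, any pair in $\mathcal H^2$ with these properties is the pair of selection maps of a data generating process (DGP) that satisfies Assumptions 1–4 and yields the same distribution of $(Y,D,G,T)$.*

Together with (2), this describes the sharp identified set. It also shows that the model is testable. For instance, (3) implies that any two groups' cdfs meet the same number of times at both dates.

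### 2.3 Point identification with three groups

Our main result uses the following condition, which involves only observed distributions.

**Assumption 5** (Sufficiently different groups). For each $d$:

1. $B_{dg1}\in\mathcal D$ for all $g$, and no $u\in(0,1)$ is a fixed point of all these maps.
2. $(B_{dg1}\circ B_{dg'1})''(0)\ne(B_{dg'1}\circ B_{dg1})''(0)$ for some $g,g'$.
3. $B_{dg1}'(1)\neq1$ for some $g$.

Besides smoothness, point 1 says that the $K$ cdfs never all meet at one interior point. Point 2 says that two plots fail to commute to second order, which requires $K\ge3$.

For example, take date-1 densities on $[0,1]$ equal to $1$, $1+a(1-2y)$ and $1+b(1-2y)$, with $|a|,|b|<1$. The two sides of point 2 differ by $\pm2ab(a-b)$, so Assumption 5 holds as soon as the three densities are distinct.

**Theorem 2.2.** *Suppose that Assumptions 1–4 hold.*

1. *Under Assumption 5, $N_d$ is the only solution of (3) in $\mathcal H$. Hence $Q_0$, $Q_1$, $\Delta_g$ and $\tau_{gq}$ are point identified for all $g$ and $q$.*
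2. *If $K\ge3$, the tuples $(B_{d21},\dots,B_{dK1})$ satisfying Assumption 5 form an open and dense subset of $\mathcal D^{K-1}$ in the $C^2$ norm.*
3. *If $K=2$, $B_{121}\in\mathcal D$, and the Lipschitz constant of $N_1$ is strictly below $L_1$, then neither $\Delta_1$ nor $\Delta_2$ is point identified.*

Point 1 requires no variation in the first stage across groups, and no smoothness of $N_d$ or $Q_d$. The Lipschitz condition in point 3 says that switchers' share among the treated is bounded away from zero across outcome levels.

The reasoning is as follows. If $\tilde N$ also solves (3), then $N_d^{-1}\circ\tilde N$ commutes with every date-1 plot. With two groups there is only one nontrivial plot, and many maps commute with it. With three groups, the compositions of the plots include an approximate translation and an approximate dilation, in a suitable coordinate. A map commuting with the translation moves points by a bounded amount. The dilation would magnify any such movement without bound, so there can be none.

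If one only considers smooth selection maps, the condition for uniqueness can be stated exactly.

**Theorem 2.3.** *Suppose that Assumptions 1–4 and point 1 of Assumption 5 hold, and that $N_d\in\mathcal D$. Then $N_d$ is the only solution of (3) in $\mathcal D$ if and only if*
$$B_{dg1}\circ B_{dg'1}\ne B_{dg'1}\circ B_{dg1}\quad\text{for some } g,g'.$$

In DID studies one usually looks for groups with similar outcomes and different changes in treatment. Here the useful groups have similar changes in treatment and different outcome distributions.

## 3 Extensions

### 3.1 Other groups and ordered treatments

Common selection is only needed in the groups used to recover the trends. Those groups can then serve as the control for any other group. We state this for an ordered treatment, with $D(t)=\sum_{k=1}^{\bar d}1\{V\ge v^k_{Gt}\}$, $D=D(T)$ and $V\perp T\mid G$.

**Theorem 3.1.** *Suppose that Assumption 2 holds for each level $d$. Suppose also that for each $d$, some subset of groups contains that level at both dates and satisfies Assumptions 3–5 for that level. Then every $Q_d$ is identified. In any group $g$ whose mean treatment changes,*
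$$\frac{E(Y\mid G=g,T=1)-E(Q_D(Y)\mid G=g,T=0)}{E(D\mid G=g,T=1)-E(D\mid G=g,T=0)}=\frac{E\big(Y(D(1))-Y(D(0))\mid G=g,T=1\big)}{E\big(D(1)-D(0)\mid G=g\big)}.$$

The left-hand side is the Wald-CIC of dCDH, computed with our trends. When $D(1)\ge D(0)$, the right-hand side is the average causal response of Angrist and Imbens (1995).

### 3.2 Approximately common selection

We return to a binary treatment. Treatment rates and copulas will rarely be exactly equal across groups, so it matters whether the result survives small departures.

**Assumption 6** (Regularity). $\mathcal Y$ is bounded, and $N_0$ and $N_1$ are $C^1$ with positive derivatives on $[0,1]$.

**Theorem 3.2.** *Fix a DGP satisfying Assumptions 1–6. There is a constant $C$ with the following property. Take any other DGP, marked with stars, that satisfies Assumptions 1–3 with the same $\mathcal Y$. If for all $d,g,t$,*
$$\|F^*_{dgt}-F_{dgt}\|\le\eta,\qquad |p^*_{d|gt}-p_{d|gt}|\le\eta,$$
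$$\min\big(\|N^*_{dg}-N^*_{d1}\|,\ \|(N^*_{dg})^{-1}-(N^*_{d1})^{-1}\|\big)\le\eta,\tag{4}$$
*then $|\Delta^*_g-\Delta_g|\le C\eta$ for all $g$.*

With a common copula, the left-hand side of (4) is at most proportional to the largest gap between groups' treatment rates at the same date. The relevant quantity is therefore how closely the groups' rates track each other. The rates themselves may change a lot.

## 4 Estimation and inference

**Assumption 7** (Sampling). $(Y_i,D_i,G_i,T_i)_{i\le n}$ are i.i.d.

Let $\hat F_{dgt}$ be the piecewise linear cdf on $\mathcal Y$ that equals $i/(n_{dgt}+1)$ at the $i$-th smallest of the $n_{dgt}$ outcomes in the cell. Let $\hat B_{dgt}=\hat F_{dgt}\circ\hat F_{d1t}^{-1}$, and let $\hat p_{d|gt}$ be the sample proportions. We estimate $N_d$ in two steps.

*First step.* Let $\mathcal N_\kappa$ be the set of nondecreasing $N:[0,1]\to[0,1]$ with $N(\kappa)\le1-\kappa$ and $N(1-\kappa)\ge\kappa$. These inequalities exclude the trivial solutions $N\equiv0$ and $N\equiv1$ of (3). Set $\hat\kappa=\min_{d,g,t}\hat p_{d|gt}/4$. Let $\hat N_d^{0}$ be a measurable minimizer over $\mathcal N_{\hat\kappa}$, up to an error $n^{-1/2}$, of
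$$\max_g\|N\circ\hat B_{dg1}-\hat B_{dg0}\circ N\|.$$

*Second step.* A *word* $w$ is a finite sequence of groups, each carrying an exponent $\pm1$. Let $w_t$ be the corresponding composition of the maps $B_{dgt}^{\pm1}$, and let $\hat w_t$ be its sample analogue. Equation (3) implies $N_d=w_0^{-1}\circ N_d\circ w_1$. Applying this identity shrinks errors wherever $w_0$ is steep.

Accordingly, let $\hat s_w(u)$ be the average slope of $\hat w_0$ over the points of $[0,1]$ within $n^{-1/4}$ of $\hat N_d^0(u)$. Give the words of length at most $m$ weights $\hat\chi_w(u)$ that are proportional to $\max(\hat s_w(u)-2,0)$ and sum to one. Then iterate
$$\hat N_d^{k+1}(u)=\sum_w\hat\chi_w(u)\;\hat w_0^{-1}\circ\hat N_d^{k}\circ\hat w_1(u),$$
leaving the value unchanged if no $\hat s_w(u)$ exceeds 2. Set $\hat N_d=\hat N_d^{k_n}$, for any sequence $k_n\to\infty$.

Plugging $\hat N_d$, $\hat F_{dg1}$ and $\hat p_{d|gt}$ into (2) gives $\hat F^S_{dg}$. We let
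$$\hat\Delta_g=\int_{\mathcal Y}\big(\hat F^S_{0g}(y)-\hat F^S_{1g}(y)\big)dy,$$
and define $\hat\tau_{gq}$ from the quantiles $\inf\{y:\hat F^S_{dg}(y)\ge q\}$.

**Theorem 4.1.** *Suppose that Assumptions 1–7 hold.*

1. *$\|\hat N_d^0-N_d\|=O_P(n^{-1/2})$.*
2. *For every sufficiently large fixed $m$, $\sqrt n(\hat N_d-N_d)$ converges weakly in the supremum norm to a centered continuous Gaussian process. Moreover, $\sqrt n(\hat\Delta_g-\Delta_g)$ converges to a centered normal distribution.*
3. *The same holds for $\sqrt n(\hat\tau_{gq}-\tau_{gq})$ if $F^S_{0g}$ and $F^S_{1g}$ have positive derivatives at their $q$-quantiles.*

The length $m$ is large enough once every point of $[0,1]$ has a word of length at most $m$ with $w_0'>2$. The estimated slopes can be used to assess this. When the limiting variance is positive, subsampling gives valid confidence intervals (Politis and Romano, 1994).

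## 5 Example: a location-scale selection model

Suppose that the thresholds do not depend on the group, and that
$$Y(d)=h_d(\mu_{dG}+\sigma_{dG}\,\varepsilon_d,\,T),\qquad(\varepsilon_d,V)\perp(G,T),\tag{5}$$
where $\sigma_{dg}>0$ and $h_d(\cdot,t)$ is defined on $\mathbb R$. This includes the normal selection model, whose PP-plots need not belong to $\mathcal D$.

**Theorem 5.1.** *Under Assumptions 1–3 and (5), Assumption 4 holds. Equation (3) has a unique solution in $\mathcal H$ if and only if the points $(\mu_{dg},\sigma_{dg})$, $g=1,\dots,K$, are not collinear.*

Uniqueness holds in all of $\mathcal H$, so the researcher need not know that (5) is true.

To illustrate, let $h_d(x,t)=x+\delta_dt$, and let $(\varepsilon_d,V)$ be standard bivariate normal with correlation $\rho$ for both $d$. Let the treatment rate rise from 25% to 75% everywhere. The mean outcomes of the treated and the untreated then change by about $\delta_d-0.85\rho\sigma_{dg}$.

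Treating group $g$ as a stable control would attribute the second term to time. If $\sigma_{0g}=\sigma_{1g}=\sigma$, this biases the time-corrected Wald ratio of dCDH by about $1.69\rho\sigma$, even when the treatment has no effect.

The selection term is proportional to the group's dispersion, while the trend is not. A researcher who knew that trends were additive could separate them with two groups of different dispersions. The third group makes that knowledge unnecessary.

## 6 Conclusion

Switchers' treatment effects can be point identified when no group has a stable treatment rate, and even when all groups have the same rates. If selection distorts ranks in the same way in three sufficiently different groups, the time trends and the selection maps are separately identified, and the effects can be estimated at the root-$n$ rate.

Common selection is a substantive restriction, although a testable one. Our asymptotic results assume a bounded outcome and hold at a fixed DGP. Precision may be poor when the plots nearly commute, and we have not studied finite-sample performance.

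## Appendix: Main proofs

When $d$ is fixed we omit it, writing $N$, $F_{gt}$ and $B_{gt}$. Powers of maps denote iterates. Let $\mathcal A$ be the group of maps generated by the $B_{g1}$ under composition. Since $N$ solves (3), a map $\tilde N$ solves (3) if and only if $N^{-1}\circ\tilde N$ commutes with every element of $\mathcal A$.

### Theorem 2.1

By (1),
$$F_{g0}\circ F_{10}^{-1}=N\circ F_{g1}\circ F_{11}^{-1}\circ N^{-1},$$
which is (3). The right-hand side of (2) is continuous and runs from 0 to 1. For $d=1$, it is nondecreasing if and only if $N_{1g}$ is Lipschitz with constant $p_{1|g1}/p_{1|g0}$. For $d=0$, it is nondecreasing if and only if $N_{0g}^{-1}$ is Lipschitz with constant $p_{0|g0}/p_{0|g1}$. This proves necessity.

Conversely, take $(\tilde N_0,\tilde N_1)$ with the stated properties. Let $\tilde F^S_{dg}$ be the cdfs given by (2), and let $\tilde Q_d=F_{d11}^{-1}\circ\tilde N_d^{-1}\circ F_{d10}$. By (3), $F_{dg0}=\tilde N_d\circ F_{dg1}\circ\tilde Q_d$ for all $g$.

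Set $h_d(u,1)=u$, $h_d(u,0)=\tilde Q_d^{-1}(u)$ and $v_{gt}=p_{0|gt}$. Given $G=g$, draw $(V,U_0,U_1)$ independently of $T$, with $V$ uniform on $[0,1]$ and with the following conditional distributions given $V$:

- on $S$, $U_d$ has cdf $\tilde F^S_{dg}$;
- outside $S$, $U_1$ has cdf $\tilde N_1\circ F_{1g1}$ and $U_0$ has cdf $F_{0g1}$.

By (2), $U_d$ has cdf $F_{dg1}$ given $D(1)=d$, and cdf $\tilde N_d\circ F_{dg1}$ given $D(0)=d$. This DGP satisfies Assumptions 1–4 with selection maps $\tilde N_d$, and it reproduces the data. $\square$

The Lipschitz bounds on $N_{1g}$ and $N_{0g}^{-1}$ do not use Assumption 4. Both constants are at most $1/\underline p$, where $\underline p=\min_{d,g,t}p_{d|gt}$. Also, an element of $\mathcal H$ belongs to $\mathcal N_\kappa$ if and only if its inverse does. Hence, under Assumptions 1–3,
$$N_{dg}\in\mathcal N_\kappa\quad\text{for all }\kappa\le\underline p/2.\tag{6}$$

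### Theorem 2.2

**Lemma 1.** *Let $\mathcal G$ be a group of increasing homeomorphisms of $\mathcal Z=(z_*,\infty)$, $z_*\ge-\infty$, with no common fixed point. Extend its elements by fixing the endpoints. Suppose there are $c,f\in\mathcal G$, $\theta>0$, $\Lambda>1$ and $Z\in\mathcal Z$ such that for $z'\ge z\ge Z$,*
$$\theta/2\le c(z)-z\le2\theta,\qquad f(z)\ge z,\qquad f(z')-f(z)\ge\Lambda(z'-z).\tag{7}$$
*If $\varphi:\mathcal Z\to[z_*,\infty]$ is nondecreasing and commutes with $\mathcal G$, then $\varphi$ is the identity or is constantly equal to an endpoint.*

*Proof.* The infimum and supremum of a nonempty $\mathcal G$-invariant subset of $\mathcal Z$ are fixed by $\mathcal G$, so they equal $z_*$ and $\infty$. The sets $\{\varphi=z_*\}$ and $\{\varphi=\infty\}$ are invariant intervals, so each is empty or equal to $\mathcal Z$. Suppose both are empty.

The range of $\varphi$ is invariant, so there is $z_0\ge Z$ with $\varphi(z_0)\ge Z$. Choose $k\geq 0$ such that $\varphi(z_0)\le c^k(z_0)$ and $z_0\le c^k(\varphi(z_0))$. Applying $c^j$ to these inequalities gives $|\varphi(z_j)-z_j|\le2\theta k$, where $z_j=c^j(z_0)$. The $z_j$ increase to infinity by steps of at most $2\theta$. By monotonicity, $|\varphi(z)-z|\le2\theta(k+1)$ for all $z\ge z_0$.

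For such $z$ and every $j\geq 0$,
$$\Lambda^j|\varphi(z)-z|\le|f^j(\varphi(z))-f^j(z)|=|\varphi(f^j(z))-f^j(z)|\le2\theta(k+1).$$
Thus $\varphi$ is the identity on $[z_0,\infty)$. Its set of fixed points is invariant and every orbit meets $[z_0,\infty)$, so $\varphi$ is the identity. $\square$

**Proof of 1.** We use the coordinate $z=1/u\in(1,\infty)$. A map $B\in\mathcal D$ with $B(u)=\alpha u+\gamma u^2+o(u^2)$ becomes $\bar B(z)=1/B(1/z)$. As $z\to\infty$,
$$\bar B(z)=\frac z\alpha-\frac{\gamma}{\alpha^2}+o(1),\qquad \bar B'(z)=\frac{u^2B'(u)}{B(u)^2}=\frac1\alpha+o(1/z).$$

Let $a$ and $b$ be the two plots in point 2 of Assumption 5. The map $(b\circ a)^{-1}\circ a\circ b$ has slope 1 and a nonzero second derivative at 0. Moreover, $a'(0)$ and $b'(0)$ are not both 1, since otherwise both sides of point 2 would equal $a''(0)+b''(0)$. Taking inverses if necessary, $\mathcal A$ therefore contains elements $c$ and $f$ that satisfy, in the coordinate $z$,
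$$\begin{aligned}c(z)&=z+\theta+o(1), & c'(z)&=1+o(1/z),\\ f(z)&=\lambda z+O(1), & f'(z)&=\lambda+o(1),\end{aligned}\tag{8}$$
with $\theta>0$ and $\lambda>1$.

Hence (7) holds for any $\Lambda\in(1,\lambda)$ and $Z$ large. By point 1 of Assumption 5, there is no common fixed point. If $\tilde N\in\mathcal H$ solves (3), Lemma 1 shows that $N^{-1}\circ\tilde N$ is the identity. Equations (1) and (2) then identify $Q_d$ and $F^S_{dg}$.

**Proof of 2.** Points 2 and 3 of Assumption 5 are open conditions. They imply that at each endpoint, some plot has slope different from 1. That plot and its small perturbations have no other fixed point in a fixed neighborhood of the endpoint. On the remaining compact set, $\max_g|B_{g1}(u)-u|$ is bounded away from zero. This proves openness.

For density, let $q(u)=u(1-u)$. The function $r=(B_{21}-\mathrm{id})/q$ is $C^1$ on $(0,1)$ and extends continuously to $[0,1]$. By Sard's theorem, there are arbitrarily small $s$ such that $-s$ is a regular value of $r$ different from $r(0)$ and $r(1)$. Then $a=B_{21}+sq$ has finitely many fixed points, and its slope differs from 1 at both endpoints.

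Let $b=B_{31}+s'q$. For all but finitely many $s'$, $b$ moves every interior fixed point of $a$. Write $a(u)=\alpha u+\alpha_2u^2+o(u^2)$ and $B_{31}(u)=\beta u+\beta_2u^2+o(u^2)$. Then
$$\tfrac12\big[(a\circ b)''(0)-(b\circ a)''(0)\big]=\alpha_2(\beta+s')(\beta+s'-1)-(\beta_2-s')\alpha(\alpha-1).$$
Since $\alpha\ne1$, this polynomial in $s'$ is not constant. So Assumption 5 holds for arbitrarily small $(s,s')$.

**Proof of 3.** Let $B=B_{121}$. We construct maps $\varphi_\epsilon\in\mathcal H$ that commute with $B$, satisfy $\varphi_\epsilon\ge\mathrm{id}$ and $\varphi_\epsilon\ne\mathrm{id}$, and have Lipschitz constant $1+O(\epsilon)$. If $B=\mathrm{id}$, take $\varphi_\epsilon=\mathrm{id}+\epsilon q$.

Otherwise, replacing $B$ by its inverse if necessary, choose $x$ with $B(x)>x$. Let $J_k=B^k([x,B(x)])$ for $k\in\mathbb Z$. Take a smooth nonzero $\psi\ge0$ supported in the interior of $J_0$. Define $\varphi_\epsilon=B^k\circ(\mathrm{id}+\epsilon\psi)\circ B^{-k}$ on each $J_k$, and $\varphi_\epsilon=\mathrm{id}$ elsewhere. For small $\epsilon>0$, only the Lipschitz bound needs checking.

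Let $M$ be a Lipschitz constant of both $\log B'$ and $\log(B^{-1})'$. For $y,y'\in J_0$ and any $k$, the chain rule gives
$$\left|\log\frac{(B^k)'(y')}{(B^k)'(y)}\right|\le M\sum_{j\in\mathbb Z}|B^j(y')-B^j(y)|\le M,$$
because the $J_j$ have disjoint interiors. Hence $(B^j)'\le e^M|J_j|/|J_0|$ on $J_0$. Substituting this into the sum improves the bound to $Me^M|y'-y|/|J_0|$. Therefore, uniformly in $k$ and $y$,
$$\varphi_\epsilon'(B^k(y))=\big(1+\epsilon\psi'(y)\big)\frac{(B^k)'(y+\epsilon\psi(y))}{(B^k)'(y)}\le1+O(\epsilon).$$
Since $\varphi_\epsilon$ maps each $J_k$ onto itself and fixes all other points, the Lipschitz bound holds on $[0,1]$.

For small $\epsilon$, the pair $(N_0,N_1\circ\varphi_\epsilon)$ thus meets the conditions of Theorem 2.1. By (2), it raises $\Delta_g$ by
$$\frac{p_{1|g0}}{p_{1|g1}-p_{1|g0}}\int_{\mathcal Y}(N_1\circ\varphi_\epsilon-N_1)\big(F_{1g1}(y)\big)\,dy>0.\qquad\square$$

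### Theorem 2.3

We use two classical results (see Navas, 2011).

- *Kopell's lemma.* Let $a$ and $b$ be commuting increasing $C^2$ diffeomorphisms of a compact interval. If $a$ has no interior fixed point and $b$ has one, then $b$ is the identity.
- *Hölder's theorem.* A group of increasing homeomorphisms of an open interval is commutative if none of its elements other than the identity has a fixed point.

Suppose that the plots commute. Then $N\circ B_{g1}$ solves (3) for every $g$. If all the plots are the identity, every element of $\mathcal D$ solves (3). In either case the solution is not unique.

Conversely, suppose that (3) has a second solution in $\mathcal D$. Then some $\varphi\in\mathcal D$ other than the identity commutes with $\mathcal A$. Let $J$ be a connected component of $\{u:\varphi(u)\ne u\}$, and suppose that $J$ has an endpoint $x\in(0,1)$.

Some plot $B$ moves $x$. Let $I$ be the component of $\{u:B(u)\ne u\}$ containing $x$. The map $\varphi$ permutes these components and fixes $x$, so it preserves $I$. By Kopell's lemma, $\varphi$ is the identity on $I$. This is impossible because $I$ meets $J$.

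Hence $J=(0,1)$. By Kopell's lemma again, any element of $\mathcal A$ with an interior fixed point is the identity. By Hölder's theorem, the plots commute. $\square$

### Theorem 3.1

Equations (1) and (3), and the uniqueness argument in Theorem 2.2, use neither a binary treatment nor the direction in which its rate moves. So each $Q_d$ is identified. By Assumption 2 and $V\perp T\mid G$,
$$\begin{aligned}E(Q_D(Y)\mid G=g,T=0)&=\sum_dP(D(0)=d\mid G=g)\,E\big(h_d(U_d,1)\mid G=g,D(0)=d\big)\\&=E\big(Y(D(0))\mid G=g,T=1\big).\end{aligned}$$
The two denominators are equal because $V\perp T\mid G$. $\square$

### Theorem 3.2

**Lemma 2.** *Under Assumptions 1–6, $\sup_w w_t'(u)=\infty$ for all $u\in[0,1]$ and $t\in\{0,1\}$.*

*Proof.* Since $w_0=N\circ w_1\circ N^{-1}$ and $N$ is a $C^1$ diffeomorphism, it suffices to treat $t=1$. At each endpoint some plot has slope different from 1, and its positive or negative powers give the result.

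For interior points, use the coordinate $z$ and the maps in (8). Fix $\Lambda\in(1,\lambda)$, and choose $\epsilon>0$ such that $\Lambda_0=\Lambda\exp(-8\lambda\epsilon/\theta)>1$. Take $Z\ge2\theta$ so large that on $[Z,\infty)$, (7) holds, $f(z)\le2\lambda z$, and $|\log c'(z)|\le\epsilon/Z$.

Let $I=[Z,c(Z))$. The intervals $c^k(I)$, $k\ge0$, partition $[Z,\infty)$ and have length at least $\theta/2$. For $z\in I$ we have $Z\le f(z)\le4\lambda Z$, so $f(z)\in c^k(I)$ for some $k\le8\lambda Z/\theta$. Then $c^{-k}\circ f$ sends $z$ back into $I$, with derivative at least $\Lambda\exp(-k\epsilon/Z)\ge\Lambda_0$.

Repeating this produces elements of $\mathcal A$ that send $z$ into $I$ with arbitrarily large derivative. Since $I$ is bounded, the derivatives are also unbounded in the coordinate $u$. Finally, every orbit meets $[Z,\infty)$ and hence $I$, so the chain rule gives the result at every interior point. $\square$

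**Lemma 3.** *Under Assumptions 1–6, for each $\kappa\in(0,1/2)$ there is $C$ such that $\|\tilde N-N\|\le C\eta$ for all $\tilde N\in\mathcal N_\kappa$ and all $\tilde B_{gt}\in\mathcal H$, where*
$$\eta=\max_{g,t}\|\tilde B_{gt}-B_{gt}\|+\max_g\|\tilde N\circ\tilde B_{g1}-\tilde B_{g0}\circ\tilde N\|.$$

*Proof.* We first show that $\|\tilde N-N\|\to0$ along any sequence with $\eta\to0$. By Helly's theorem, every subsequence has a further subsequence along which $\tilde N$ converges pointwise to some $N^\infty\in\mathcal N_\kappa$. By monotonicity, $N^\infty(B_{g1}(u))=B_{g0}(N^\infty(u))$ whenever $N^\infty$ is continuous at $B_{g1}(u)$. This excludes only countably many $u$, so the right-continuous version $N^+$ of $N^\infty$ solves (3) on $(0,1)$.

Lemma 1, applied to $N^{-1}\circ N^+$ in the coordinate $z$, shows that $N^+$ equals $N$, 0 or 1. Membership of $N^\infty$ in $\mathcal N_\kappa$ excludes the last two cases. So $\tilde N\to N$ pointwise on $(0,1)$. The convergence is uniform on $[0,1]$, because the $\tilde N$ are nondecreasing with values in $[0,1]$ and $N\in\mathcal H$.

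Next, let $\tilde w_1$ be the word $w$ formed from the $\tilde B_{g1}$. We claim that
$$\|\tilde w_1-w_1\|\le C_w\eta,\qquad E(w):=\|\tilde N\circ\tilde w_1-w_0\circ\tilde N\|\le C_w\eta.\tag{9}$$
The first bound follows by induction on the length of $w$, since the $B_{g1}^{\pm1}$ are Lipschitz. For the second, let $\mathrm{Lip}$ denote the Lipschitz constant, and note that
$$E(g)\le\eta,\qquad E(g^{-1})\le\mathrm{Lip}(B_{g0}^{-1})E(g),\qquad E(vw)\le E(v)+\mathrm{Lip}(v_0)E(w).$$

By Lemma 2 and compactness, there are $r>0$ and a finite set of words with the following property: for each $x\in[0,1]$, one of them has $w_0'\ge2$ at all points within $r$ of $x$. For $\eta$ small, $\|\tilde N-N\|\le r$. Given $u$, take the word associated with $x=N(u)$. Using $w_0\circ N=N\circ w_1$ and (9),
$$\begin{aligned}2|\tilde N(u)-N(u)|&\le|w_0(\tilde N(u))-N(w_1(u))|\\&\le E(w)+|(\tilde N-N)(\tilde w_1(u))|+\mathrm{Lip}(N)\|\tilde w_1-w_1\|\\&\le\|\tilde N-N\|+C\eta.\end{aligned}$$
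Taking the supremum over $u$ proves the lemma for small $\eta$. For larger $\eta$ it follows from $\|\tilde N-N\|\le1$. $\square$

**Proof of the theorem.** Since $\mathcal Y$ is bounded, we may assume that $\eta$ is small. Then $N^*_{d1}\in\mathcal N_{\underline p/4}$ by (6). Evaluating both plots at $F^*_{d1t}(y)$ gives $\|B^*_{dgt}-B_{dgt}\|\le(1+\mathrm{Lip}(B_{dgt}))\eta$. By (1),
$$N^*_{dg}\circ B^*_{dg1}=B^*_{dg0}\circ N^*_{d1}.\tag{10}$$

We apply Lemma 3 with $\tilde N=N^*_{d1}$ and $\tilde B_{g0}=B^*_{dg0}$, choosing $\tilde B_{g1}$ as follows.

- If the first norm in (4) is at most $\eta$, take $\tilde B_{g1}=B^*_{dg1}$. By (10), the error in (3) is at most $\eta$.
- Otherwise, take $\tilde B_{g1}=(N^*_{d1})^{-1}\circ N^*_{dg}\circ B^*_{dg1}$. This is within $\eta$ of $B^*_{dg1}$, and the error in (3) is zero.

Hence $\|N^*_{d1}-N_d\|=O(\eta)$, and (10) gives $\|N^*_{dg}-N_d\|=O(\eta)$ for all $g$. By (2), switchers' cdfs under the two DGPs differ by $O(\eta)$. Integrating over $\mathcal Y$ gives the result. $\square$

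**The case of a common copula.** We verify the claims made after Assumption 4 and Theorem 3.2. Let $H_{gt}$ be the cdf of the rank of $U_d$ within group $g$ at date 1, conditional on $D(t)=d$. Then $N_{dg}\circ H_{g1}=H_{g0}$.

Suppose that the copula is common and that same-date rates differ by at most $\eta$. Then $H_{gt}$ and $H_{1t}$ are obtained by conditioning one distribution on two nested events, whose probabilities differ by at most $\eta$. So $\|H_{gt}-H_{1t}\|\le\eta/\underline p$. For $d=1$, since $H_{g1}$ maps onto $[0,1]$,
$$\|N_{1g}-N_{11}\|=\|H_{g0}-N_{11}\circ H_{g1}\|\le(1+1/\underline p)\,\eta/\underline p.$$
Exchanging the dates gives the same bound for $\|N_{0g}^{-1}-N_{01}^{-1}\|$. With $\eta=0$, this is Assumption 4.

### Theorem 4.1

By Donsker's theorem, the $\sqrt n(\hat F_{dgt}-F_{dgt})$ and $\sqrt n(\hat p_{d|gt}-p_{d|gt})$ converge jointly to centered Gaussian limits with continuous paths. The same then holds for the plots, because $B_{gt}$ is $C^1$ and
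$$(\hat B_{gt}-B_{gt})\circ\hat F_{1t}=(\hat F_{gt}-F_{gt})-(B_{gt}\circ\hat F_{1t}-B_{gt}\circ F_{1t}).$$
By the delta method for composition and inversion at $C^1$ diffeomorphisms, it also holds for any finite collection of words.

**Proof of 1.** With probability tending to one, $\underline p/8\le\hat\kappa\le\underline p/2$. Then (6) gives $N\in\mathcal N_{\hat\kappa}\subset\mathcal N_{\underline p/8}$. The criterion is $O_P(n^{-1/2})$ at $N$, and hence also at $\hat N^0$. Lemma 3 gives the result.

**Proof of 2.** Let $s_w(u)=w_0'(N(u))$. By Lemma 2 and compactness, for $m$ large we have $\min_u\max_ws_w(u)>2$, where $w$ ranges over words of length at most $m$. By point 1 and $\|\hat w_0-w_0\|=O_P(n^{-1/2})$, $\hat s_w$ converges uniformly in probability to $s_w$. Thus $\hat\chi_w$ converges uniformly to a continuous weight $\chi_w$, which vanishes unless $s_w>2$.

Define
$$\xi_n=\sum_w\chi_w\,\sqrt n\big(\hat w_0^{-1}\circ N\circ\hat w_1-N\big),\qquad (Ae)(u)=\sum_w\frac{\chi_w(u)}{s_w(u)}\,e(w_1(u)),$$
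and define $A_n$ like $A$, with $\hat w_1$ in place of $w_1$. The process $\xi_n$ converges to a centered continuous Gaussian process. Both $A$ and $A_n$ have operator norm at most $1/2$.

Let $e_k=\sqrt n(\hat N^k-N)$. The process $\sqrt n(\hat w_0^{-1}-w_0^{-1})$ is asymptotically equicontinuous. Also, $w_0^{-1}$ is $C^1$, with derivative $1/s_w(u)$ at $N(w_1(u))$. A first-order expansion therefore gives, for each fixed $M$,
$$\|e_{k+1}-A_ne_k-\xi_n\|\le r_n(M)\quad\text{whenever }\|e_k\|\le M,$$
where $r_n(M)=o_P(1)$ does not depend on $k$.

Consider the event on which $\|e_0\|\le M$, $\|\xi_n\|\le M/4$ and $r_n(M)\le M/4$. Its probability is asymptotically as close to one as we wish for $M$ large. On this event, induction gives $\|e_k\|\le M$ for all $k$, and so
$$\Big\|e_{k_n}-\sum_{j<k_n}A_n^j\xi_n\Big\|\le2^{-k_n}M+2r_n(M).$$

Since $A$ is a bounded operator on continuous functions, each $A^j\xi_n$ is asymptotically equicontinuous. Hence $(A_n-A)A^j\xi_n=o_P(1)$, and by induction $A_n^j\xi_n-A^j\xi_n=o_P(1)$ for each $j$. The tails of both series are geometrically small, so
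$$\sqrt n(\hat N-N)=\sum_{j\ge0}A^j\xi_n+o_P(1).$$

This is a bounded linear transformation of $\xi_n$. It therefore has a centered continuous Gaussian limit, jointly over $d$ and jointly with the empirical cdfs and proportions. Since $N$ is $C^1$, the delta method applied to (2) gives such a limit for $\zeta_{dn}=\sqrt n(\hat F^S_{dg}-F^S_{dg})$. Integrating over the bounded interval $\mathcal Y$ gives the result for $\hat\Delta_g$.

**Proof of 3.** Let $y_q$ be the $q$-quantile of $F^S_{dg}$, and let $f_q>0$ be the derivative there. Uniformly over bounded $x$,
$$\sqrt n\big(\hat F^S_{dg}(y_q+x/\sqrt n)-q\big)=f_qx+\zeta_{dn}(y_q)+o_P(1).$$
The function $F^S_{dg}$ is nondecreasing and $\|\zeta_{dn}\|=O_P(1)$. So for $M$ large, $\hat F^S_{dg}<q$ to the left of $y_q-M/\sqrt n$ with probability asymptotically close to one. The estimated quantile therefore equals $y_q-\zeta_{dn}(y_q)/(f_q\sqrt n)+o_P(n^{-1/2})$, and the result follows. $\square$

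### Theorem 5.1

Let $H_t$ be the cdf of $\varepsilon_d$ given $D(t)=d$. It does not depend on the group, and
$$F_{gt}(h(x,t))=H_t\big((x-\mu_g)/\sigma_g\big).$$
By Assumption 3, $H_t$ is a homeomorphism from $\mathbb R$ onto $(0,1)$. By (1), $N_{dg}=H_0\circ H_1^{-1}$ for all $g$, so Assumption 4 holds. Moreover,
$$B_{g1}=H_1\circ a_g\circ H_1^{-1},\qquad a_g(z)=\frac{\sigma_1z+\mu_1-\mu_g}{\sigma_g}.$$

The affine maps $a_g$ and $a_{g'}$ commute if and only if
$$(\mu_g-\mu_1)(\sigma_{g'}-\sigma_1)=(\mu_{g'}-\mu_1)(\sigma_g-\sigma_1).$$
If the points are collinear, all the plots therefore commute, and uniqueness fails as in the proof of Theorem 2.3.

Otherwise, two of the $a_g$ do not commute. Their commutator is a nonzero translation, and one of them has slope different from 1. Taking inverses if necessary, the group they generate satisfies (7) on $\mathbb R$, and it has no common fixed point. If $\tilde N\in\mathcal H$ solves (3), Lemma 1 applied to $H_1^{-1}\circ N^{-1}\circ\tilde N\circ H_1$ gives $\tilde N=N$. $\square$
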